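# Global Identifiability of Coherent Overcomplete Dictionaries via L1 and Volume Minimization at Almost Linear Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun & Huang (2025) proposed learning an overcomplete $m\times k$ dictionary by minimizing its log-volume plus a weighted $\ell_1$ norm of the coefficients, and stated global identifiability under a strong scattering condition. We show that this condition holds only if each sample uses at most one atom. We then prove that their criterion identifies both factors when each sample uses up to $k^{1-o(1)}$ atoms. It suffices that, in some coordinate system, every set of polylogarithmically many atoms is robustly linearly independent. Neither incoherence nor uniform sparse recovery is required. For $s$-sparse Gaussian coefficients, $sk^{1+o(1)}$ samples are enough. We also give dictionaries that need $s\sqrt k$ samples up to logarithms, so the announced sample complexity, which does not depend on $s$, is unattainable for the factorization.

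## 1 Introduction

Dictionary learning (DL) seeks a dictionary $A\in\mathbb R^{m\times k}$ and a sparse matrix $S\in\mathbb R^{k\times n}$ from their product $X=AS$. The columns of $A$ are called atoms, and $A$ is overcomplete when $m<k$. Many pairs have the same product, so one is selected by minimizing a criterion. This paper asks when the global minimizers are the pair that generated the data.

### 1.1 Prior work on identifiability of DL

**Definition 1.** A criterion *identifies* $(A,S)$ if its minimum over $\{(B,T)\in\mathbb R^{m\times k}\times\mathbb R^{k\times n}:BT=AS\}$ is attained, and every minimizer equals $(A\Pi D,D^{-1}\Pi^\top S)$ for a permutation matrix $\Pi$ and an invertible diagonal matrix $D$.

Uniqueness under a hard sparsity constraint is known when every $2s$ atoms are independent, where $s$ is the number of nonzeros per sample (Aharon et al., 2006; Hillar & Sommer, 2015). For the relaxation

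$$\text{minimize }\|T\|_1\quad\text{subject to }BT=X,\ \|b_j\|_2\le1,\tag{1}$$

the published guarantees are mostly local and assume incoherence. See Gribonval & Schnass (2010) for bases and Geng et al. (2011) for overcomplete dictionaries. A coherent basis need not even be a local minimizer of (1) (Wu & Yu, 2018).

Other work analyzes particular algorithms. Arora et al. (2014) and Agarwal et al. (2016) treat incoherent dictionaries with $s$ below $\sqrt m$. Barak et al. (2015) obtain approximate recovery at almost linear sparsity by sum-of-squares methods. Novikov & White (2022) reach almost linear sparsity for random dictionaries with about $m^4$ samples.

For square dictionaries, Hu & Huang (2023) obtained global identifiability without incoherence by using a volume criterion. The closest work to ours is Sun & Huang (2025), who introduced the overcomplete criterion

$$f(B,T)=\tfrac12\log\det BB^\top+\max_{\|d\|_2^2=m}\sum_{j=1}^k d_j\|T_{j,:}\|_1,\qquad BT=X.\tag{2}$$

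Their Theorem 1 assumes that $S$ is strongly scattered. Their Theorem 2 asserts that sparse-Gaussian matrices have this property for $s<m$, with a stated sample size of order $(k^2/m)\log(k^2/m)$.

### 1.2 This paper

We keep criterion (2) and make three contributions.

1. Strong scattering forces $s=1$ whenever $m<k$ (Proposition 1). Theorem 1 of Sun & Huang therefore covers no data in which two atoms are mixed, and their Theorem 2 is false for $s\ge2$.
2. Criterion (2) nevertheless identifies $(A,S)$ at almost linear sparsity, under a condition on $\ker A$ alone (Theorem 1). Robust independence of polylogarithmically many atoms implies this condition (Corollary 1). To our knowledge, this is the first valid global guarantee for (2) with $m<k$ and $s\ge2$.
3. The sample size must grow with $s$, even for a union of two orthonormal bases (Theorem 2).

The upper and lower sample bounds do not match, and we do not optimize logarithmic factors.

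## 2 Identifiability Analysis

We write $\|\cdot\|$ for the Euclidean and operator norms. For a matrix, $\|\cdot\|_1$ is the sum and $|\cdot|_{\max}$ the maximum of the absolute entries. Lower-case letters denote columns. Throughout, $A$ has rank $m$, and the columns of $Q\in\mathbb R^{k\times m}$ are an orthonormal basis of its row space. The rows of $Q$ are $q_c^\top$.

### 2.1 Optimal scaling

Optimal scaling turns (2) into (1) with a free volume-preserving change of coordinates. Put $r_j=\|T_{j,:}\|_1$ and

$$\Phi(B,T)=\min_{|\det P|=1}\sum_j r_j\|Pb_j\|.$$

**Lemma 1.** *Let $BT$ have rank $m$. The minimum is attained at some $P\succ0$, and*

$$\sum_{j:\,b_j\ne0}r_j\frac{(Pb_j)(Pb_j)^\top}{\|Pb_j\|}=\frac{\Phi}{m}I.\tag{3}$$

*The infimum of $f(BD,D^{-1}T)$ over invertible diagonal $D$ is $m+m\log(\Phi/m)$. It is attained if all $b_j$ and $r_j$ are nonzero.*

*Proof.* The function being minimized is a norm of $P$, so the minimum is attained. Polar decomposition gives $P\succ0$. Differentiating along $e^{xW}P$ with $\operatorname{tr}W=0$ gives (3).

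Let $\alpha=\det(BB^\top)^{1/(2m)}$. The choice $P=\alpha(BB^\top)^{-1/2}$ and Cauchy–Schwarz give $\Phi\le\alpha\sqrt m\|r\|$. Since $x\ge1+\log x$,

$$f=m\log\alpha+\sqrt m\|r\|\ge m+m\log(\alpha\|r\|/\sqrt m)\ge m+m\log(\Phi/m).$$

Conversely, take the optimal $P$ and rescale so that $\|Pb_j\|=(\Phi/m)r_j$. If $r_jb_j=0$, let both factors tend to zero. Then $\|r\|^2=m$, and (3) gives $PBB^\top P=(\Phi/m)^2I$. This yields equality. ∎

Multiplying the data and all dictionaries on the left by an invertible matrix changes $\Phi$ by a common factor. We may therefore take $A=Q^\top$. Equation (3) describes the $\ell_1$ position of Lewis (1978). We need the following bounds; for stability of Lewis weights, see also Cohen & Peng (2015).

**Lemma 2.** *Suppose $\|q_c\|\ge1/\kappa$ and $\omega_c\in[1/2,1]$ for all $c$. Using (3), scale the minimizer of $\sum_c\omega_c\|Pq_c\|$ to a matrix $G\succ0$ with*

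$$G^{-2}=\sum_c(\omega_c/w_c)q_cq_c^\top,\qquad w_c=\|Gq_c\|.$$

*Then $\kappa^{-2}\le w_c\le1/\omega_c$ and $\kappa^{-1}I\preceq G\preceq2I$. If each $\omega_c$ changes by a factor within $e^{\pm\delta}$, so does each $w_c$, and $G^2$ changes by a factor within $e^{\pm2\delta}$ in the semidefinite order.*

*Proof.* The unit vectors $u_c=Gq_c/w_c$ satisfy $\sum_c\omega_cw_cu_cu_c^\top=I$, so $\omega_cw_c\le1$. Since $\sum_cq_cq_c^\top=I$, we get $w_{\min}I\preceq G^2\preceq4I$. Hence $w_{\min}^2\ge w_{\min}/\kappa^2$.

For stability, let $x$ be the largest absolute change in $\log w_c$. Then $G^2$ changes by a factor within $e^{\pm(\delta+x)}$, so $2x\le\delta+x$. ∎

### 2.2 Identifiability analysis

Let $\widetilde S$ be $S$ with its rows scaled to unit $\ell_1$ norm. Strong scattering (Sun & Huang, 2025, Assumption 3) requires $\{\widetilde S\theta:\|\theta\|_\infty\le1\}$ to contain $\widehat Wx$ for every unit vector $x$ and every $W\in\mathbb R^{k\times m}$ with orthonormal columns. Here $\widehat W$ is $W$ with its nonzero rows normalized.

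**Proposition 1.** *If $m<k$ and $S$ is strongly scattered, each column of $S$ has at most one nonzero entry.*

*Proof.* Suppose $S_{ct}S_{c't}\ne0$ with $c\ne c'$, and put $\epsilon=-\operatorname{sign}(S_{ct}S_{c't})$. Let the first column of $W$ be $(e_c+\epsilon e_{c'})/\sqrt2$. Since $m-1\le k-2$, the other columns can be coordinate vectors different from $e_c$ and $e_{c'}$.

Taking $x=e_1$ gives $\widetilde S\theta=e_c+\epsilon e_{c'}$ with $\|\theta\|_\infty\le1$. Row $c$ forces $\theta_t=\operatorname{sign}S_{ct}$. Row $c'$ forces the opposite sign. ∎

The remaining case is elementary. For one-sparse data, $\sum_j\|Pb_j\||T_{jt}|\ge\|Px_t\|$, with equality only if every atom used is parallel to $x_t$. So (2) identifies the pair whenever all atoms occur and no two are parallel. For mixtures we use the following assumptions.

**Assumption 1.** There is $V\in\mathbb R^{m\times k}$ with $\max_c\|v_c\|\le\kappa$ and $\|V\|\le\Lambda$ such that $QV$ has unit diagonal and $|QV-I|_{\max}\le\mu$.

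The matrix $V$ is a sensing dictionary in the sense of Schnass & Vandergheynst (2008). Its existence is a convex feasibility question that depends only on $\ker A$. It implies $\|q_c\|\ge1/\kappa$ and $\kappa,\Lambda\ge1$.

**Assumption 2 (Sparse-Gaussian model).** The columns of $S$ are independent. Each has a uniformly random support of size $s\ge1$, with independent standard normal entries on it.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold, let $n\ge8$, and put $\ell=\kappa\log n$. If*

$$\mu\le\ell^{-C},\qquad s\le\frac{k}{(\Lambda\ell)^C},\qquad n\ge ks(\Lambda\ell)^C,$$

*then (2) identifies $(A,S)$ with probability at least $1-1/n$.*

*Proof sketch.* We put the true pair in Lewis position and construct dual vectors satisfying its optimality equations exactly. Given any competitor, we match its atoms to true atoms where possible. We then adjust the dual vectors to fit the competitor and enlarge them along the unmatched true atoms. Each unmatched atom, displaced atom or change of coordinates increases the resulting lower bound on $\Phi$. The adjustment fails on some samples, but their number is proportional to these same discrepancies, so the increase outweighs the loss. Appendix A gives the full proof.

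For example, a unit-norm tight frame with coherence $\mu$ satisfies Assumption 1 with $V=\sqrt{k/m}\,A$, $\kappa=\sqrt{k/m}$ and $\Lambda=k/m$. So does every invertible linear image of it, however ill-conditioned. The redundancy $k/m$ may grow as a small power of $m$. For the union of the identity and a Hadamard basis, Theorem 1 permits $s=k/\operatorname{polylog}k$, although some $O(\sqrt k)$ atoms are dependent.

The dictionary need not be a linear image of an incoherent one.

**Corollary 1.** *There is an absolute constant $C_1$ such that the following holds for each $\lambda\in(0,1]$, a constant $C_\lambda$, and all $k\ge k_0(\lambda)$. Suppose that for some invertible $G_0$,*

$$\|G_0A\|\le1,\qquad\|G_0Av\|\ge\lambda\|v\|\quad\text{whenever }\|v\|_0\le(\log k)^{C_1}.$$

*Put $K=\exp(C_\lambda(\log\log k)^2)=k^{o(1)}$. Under Assumption 2, if $s\le k/K$ and $ksK\le n\le k^{10}$, then (2) identifies $(A,S)$ with probability at least $1-1/n$.*

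*Proof.* Since $\|Q^\top v\|\ge\|G_0Av\|$, the matrix $I-QQ^\top$ contracts these sparse vectors by $\sqrt{1-\lambda^2}$. Set $\nu=(\log k)^{-2C}$, $h=\lceil2\lambda^{-2}\log(1/\nu)\rceil$ and $C_1=4C+1$. Run entrywise soft thresholding (Daubechies et al., 2004) on $k\times k$ matrices:

$$W_0=0,\qquad W_{i+1}=\operatorname{soft}_\nu\big((I-QQ^\top)W_i+I\big).$$

By induction, the columns of $W_i$ have norm at most $i$ and at most $i^2/\nu^2$ nonzeros. For large $k$ we have $2h^2/\nu^2\le(\log k)^{C_1}$. Soft thresholding is nonexpansive, so the columns of $W_{h+1}-W_h$ have norm at most $(1-\lambda^2)^{h/2}\le\nu$. Therefore $|QQ^\top W_h-I|_{\max}\le2\nu$.

Since $\|\operatorname{soft}_\nu(x)\|_1\le\|x\|^2/\nu$, the rows of $W_{i+1}$ have $\ell_1$ norm at most $(\|W_i\|+1)^2/\nu$. Its columns have $\ell_1$ norm at most $(i+1)^2/\nu$. Schur's test gives $\|W_{i+1}\|\le(\|W_i\|+1)(i+1)/\nu$, and hence $\|W_h\|\le(2h/\nu)^h$.

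Rescaling the columns of $Q^\top W_h$ gives Assumption 1 with $\kappa=2h$, $\mu=4\nu$ and $\Lambda=2(2h/\nu)^h$. Apply Theorem 1. ∎

Independence of nearly this order is necessary. If a sample agrees in sign with a kernel vector $v\neq0$ on the whole support of $v$, subtracting a small multiple of $v$ lowers $\Phi$. For $\|v\|_0\le s/2$, this has probability at least $(s/(4k))^{\|v\|_0}$ per sample. So at $s=\lfloor k/K\rfloor$, every $c_\lambda\log k/(\log\log k)^2$ atoms must be independent, for some $c_\lambda>0$.

### 2.3 Sample complexity analysis

For bounded $\kappa,\Lambda$ and polylogarithmic $s$, Theorem 1 needs $k\operatorname{polylog}k$ samples. No such bound holds for all $s$.

**Theorem 2.** *Let $M$ be a power of two dividing $m$. Let $A=[I,O]$, where $O$ is block diagonal with orthonormal $M\times M$ Hadamard blocks, so $k=2m$. There are absolute constants $C_2,c_2>0$ such that, under Assumption 2, if*

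$$C_2k\log k\le n\le c_2s\sqrt k/M,$$

*then with probability $1-O(1/k)$ no rescaling of $(A,S)$ minimizes (2).*

The proof is in Appendix B. This dictionary satisfies Assumption 1 with $\kappa=\sqrt2$, $\Lambda=2$ and $\mu=M^{-1/2}$. With $M$ and $k/s$ suitably polylogarithmic, Theorem 1 gives identifiability from $k^2\operatorname{polylog}k$ samples, whereas $k^{3/2}/\operatorname{polylog}k$ samples fail.

## 3 Conclusion

The $\ell_1$ and volume criterion globally identifies coherent overcomplete dictionaries at almost linear sparsity, although strong scattering cannot certify even two-sparse data. The gap between the sample bounds $s\sqrt k$ and $sk$ remains open. So does efficient computation of the minimizer.

## References

A. Agarwal, A. Anandkumar, P. Jain, P. Netrapalli. Learning sparsely used overcomplete dictionaries via alternating minimization. *SIAM J. Optim.*, 2016.

M. Aharon, M. Elad, A. Bruckstein. On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them. *Linear Algebra Appl.*, 2006.

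S. Arora, R. Ge, A. Moitra. New algorithms for learning incoherent and overcomplete dictionaries. *COLT*, 2014.

B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*, 2015.

M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

I. Daubechies, M. Defrise, C. De Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.*, 2004.

Q. Geng, H. Wang, J. Wright. On the local correctness of $\ell^1$ minimization for dictionary learning. arXiv:1101.5672, 2011.

R. Gribonval, K. Schnass. Dictionary identification: sparse matrix-factorization via $\ell_1$-minimization. *IEEE Trans. Inf. Theory*, 2010.

D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.

J. Hu, K. Huang. Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization. *NeurIPS*, 2023.

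J. Langford, J. Shawe-Taylor. PAC-Bayes & margins. *NeurIPS*, 2002.

D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.

A. Novikov, S. White. Dictionary learning for the almost-linear sparsity regime. arXiv:2210.10855, 2022.

S. Ruetz, K. Schnass. Submatrices with non-uniformly selected random supports and insights into sparse approximation. arXiv:2012.02082, 2020.

K. Schnass, P. Vandergheynst. Dictionary preconditioning for greedy algorithms. *IEEE Trans. Signal Process.*, 2008.

Y. Sun, K. Huang. Global identifiability of overcomplete dictionary learning via L1 and volume minimization. *ICLR*, 2025.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

S. Wu, B. Yu. Local identifiability of $\ell_1$-minimization dictionary learning: a sufficient and almost necessary condition. *JMLR*, 2018.

## A Proof of Theorem 1

### A.1 Conventions and tools

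Set

$$p=s/k,\quad N=np,\quad\vartheta=p+s^2/N,\quad\eta=\ell^{-a},\quad\tau=\eta^{10},\quad\rho=1/(8\kappa^2).$$

Then $Np+s\le\vartheta N$ and $\vartheta\le2(\Lambda\ell)^{-C}$.

We write $\tilde O(x)$ for a quantity of norm at most $\ell^cx$, and $O^*(x)$ for one of norm at most $(\Lambda\ell/\eta)^cx$. The exponents $c$ are absolute and do not depend on $a$ or $C$. First fix $a$ so large that every $\tilde O(\eta^{1/4})$ below is less than one. Then fix $C$ so large that $\mu\le\tau$ and every $O^*(\sqrt\vartheta)$ below is at most $\tau^2$.

Let $\mathcal I_t$ be the support of sample $t$, let $\sigma_t$ be its sign vector, and put $\Omega_c=\{t:c\in\mathcal I_t\}$. For a matrix $H$ with $k$ columns, $H_t$ denotes the columns in $\mathcal I_t$. For a $k\times k$ matrix $W$, $W[t]$ denotes the principal submatrix on $\mathcal I_t$. Objects indexed by $\mathcal I_t$ are padded with zeros when needed.

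"With high probability" means with probability $1-O(n^{-2})$. Each of the next three bounds fails with probability at most $n^{-20}$, which permits all our union bounds.

Theorem 3 of Ruetz & Schnass (2020) implies that, for a fixed $W$ with zero diagonal and $x\ge2e^2p\|W\|$,

$$\Pr(\|W[t]\|\ge x)\le216k\exp\Big(-\min\Big\{\frac{x^2}{4e^2p\|W\|^2},\frac{x}{2|W|_{\max}}\Big\}\Big).$$

Separating the diagonal, we get for any fixed $W$

$$\|W[t]\|=\tilde O(|W|_{\max}+\sqrt p\|W\|).\tag{4}$$

For independent matrices $Y_t$ with dimensions at most $n$ and norm at most $R$, the matrix Bernstein and Chernoff inequalities (Tropp, 2012) give

$$\Big\|\sum(Y_t-\mathbb EY_t)\Big\|=\tilde O\Big(\Big\|\sum\mathbb EY_tY_t^\top\Big\|^{1/2}+\Big\|\sum\mathbb EY_t^\top Y_t\Big\|^{1/2}+R\Big),\tag{5}$$

$$\Big\|\sum Y_t\Big\|=\tilde O\Big(\Big\|\sum\mathbb EY_t\Big\|+R\Big)\quad\text{if all }Y_t\succeq0.\tag{6}$$

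Uniformity over competitors comes from a PAC-Bayesian margin argument, as in Langford & Shawe-Taylor (2002). Put $\beta=\tau^2/\sqrt s$.

**Lemma 3.** *Let $\varphi_1,\dots,\varphi_n$ be independent, jointly measurable random $\{0,1\}$-valued functions on a Euclidean space, with $\mathbb E\varphi_t(\theta)\le1/n$ for all $t,\theta$. Let $\psi$ be an independent standard Gaussian vector. With probability at least $1-\delta$, every $\theta$ satisfies*

$$\#\{t:\mathbb E_\psi\varphi_t(\theta+\beta\psi)\ge1/2\}\le s\|\theta\|^2/\tau^4+4+2\log(1/\delta).$$

*Proof.* The variable $\mathbb E_\psi\exp\sum_t\varphi_t(\beta\psi)$ has mean at most $e^2$, so it is at most $e^2/\delta$ with probability at least $1-\delta$. The relative entropy of $N(\theta,\beta^2I)$ from $N(0,\beta^2I)$ is $\|\theta\|^2/(2\beta^2)$. On that event, the variational formula for relative entropy gives

$$\sum_t\mathbb E_\psi\varphi_t(\theta+\beta\psi)\le\|\theta\|^2/(2\beta^2)+\log(e^2/\delta).\qquad∎$$

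### A.2 Supports and magnitudes

Let $\Gamma^0$ be the Gram matrix of the unit vectors $Gq_c/w_c$ in Lemma 2 for the constant weights $\omega_c=\sqrt{2/\pi}$. It is deterministic and has norm $\tilde O(1)$.

Join $c\ne c'$ by an edge if $|\Gamma^0_{cc'}|>\tau$. This graph has maximum degree $O^*(1)$. Let $\Gamma^{\rm sm}$ be $\Gamma^0$ with all entries of modulus greater than $\tau$ replaced by zero. By Schur's test, $\|\Gamma^{\rm sm}\|=O^*(1)$.

**Lemma 4.** *With high probability, the entrywise absolute value $|S|$ has the following properties.*

**(a)** *$|S|_{\max}=\tilde O(1)$, $|\Omega_c|\le2N$, and $|\Omega_c\cap\Omega_{c'}|=\tilde O(\vartheta N)$ for $c\ne c'$. For a fixed partition of the samples into $2\lceil20\log n\rceil$ nearly equal batches, each batch $\mathcal T$ satisfies*

$$\sum_{t\in\mathcal T}|S_{ct}|=(1+\tilde O(N^{-1/2}))\sqrt{2/\pi}\,p|\mathcal T|\quad\text{for all }c.$$

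**(b)** *For every $c$ and every $x\in\mathbb R^k$ with $x_c=0$,*

$$\sum_{t\in\Omega_c}\langle x,|S_{:,t}|\rangle^2=\tilde O\big(Np^2\langle x,\mathbf1\rangle^2+\vartheta N\|x\|^2\big).$$

**(c)** *For every $t$, $\|V_t\|=\tilde O(1)$. For $W\in\{QV-I,\Gamma^{\rm sm}\}$, the matrix $W[t]$ and every row of $W_t$ have norm $\tilde O(\tau)$.*

**(d)** *For $\nu\in\{\eta,\tau\}$ and every $W$ with $|W|_{\max}\le2\nu^2$ and $\|W\|\le\Lambda^2/\tau$,*

$$\#\{t:\|W[t]\|>\nu\}=O^*(s\|W\|_F^2).$$

*Proof.* Part (a) follows from Gaussian tails and the scalar Bernstein inequality.

For (b), delete coordinate $c$ from $1_{\{t\in\Omega_c\}}|S_{:,t}|$. The resulting vector has second moment matrix at most $p^2I+p^3\mathbf1\mathbf1^\top$. Replace it by zero if it violates the entry bound in (a), multiply it by $(\vartheta NI+Np^2\mathbf1\mathbf1^\top)^{-1/2}$, and apply (6).

For (c), apply (4) to $V^\top V$, to $W$, and to $xx^\top$ for each row $x^\top$ of $W$.

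For (d), call a matrix $W'$ admissible if $\|W'[t]\|>\nu/2$ has probability at most $1/n$ over a random support. Let $\varphi_t(W')$ indicate that $W'$ is admissible and $\|W'[t]\|>\nu/2$.

Take $W$ as in (d) and a standard Gaussian matrix $\Psi$. By (4), $\|W[t]\|\le\nu/4$ except with probability $n^{-20}$ over the support. For each support, $\beta\|\Psi[t]\|=\tilde O(\tau^2)\le\nu/4$ except with probability $n^{-20}$ over $\Psi$. By Markov's inequality, $W+\beta\Psi$ is admissible except with probability $2n^{-19}$.

Hence $\|W[t]\|>\nu$ implies $\mathbb E_\Psi\varphi_t(W+\beta\Psi)\ge1/2$. Lemma 3 bounds the count by $s\|W\|_F^2/\tau^4+O(\log n)$. A nonzero count requires $\|W\|_F>\tau$, so the logarithm is absorbed. ∎

From now on, condition on such an $|S|$. The signs remain independent and uniform. Apply Lemma 2 with $\omega_c=\|S_{c,:}\|_1/N$, and put

$$U=GQ^\top\operatorname{diag}(w)^{-1},\quad Z=\operatorname{diag}(w)S,\quad\widetilde U=G^{-1}V\operatorname{diag}(w),\quad N_c=\|Z_{c,:}\|_1.$$

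It suffices to identify $(U,Z)$. The columns of $U$ are unit vectors, $\|U\|=\tilde O(1)$, and $\|\widetilde U\|=\tilde O(\Lambda)$. Moreover,

$$\sum_cN_cu_cu_c^\top=NI,\qquad4\rho N\le N_c\le N,\qquad\Phi(U,Z)=\|Z\|_1=Nm.\tag{7}$$

The matrix $U^\top\widetilde U$ has unit diagonal and off-diagonal entries of modulus at most $2\kappa^2\mu\le1/2$. Since $\|\tilde u_c\|\le2\kappa^2$,

$$\|u_c\pm u_{c'}\|\ge2\rho,\qquad|\langle u_c,u_{c'}\rangle|\le1-2\rho^2\qquad(c\ne c').\tag{8}$$

Lemmas 2 and 4(a) also give $\|U^\top U-\Gamma^0\|\le\tau$.

Call $c\in\mathcal I_t$ *crowded* if another element of $\mathcal I_t$ lies within graph distance two. By Lemma 4(a), each $c$ is crowded in $O^*(\vartheta N)$ samples.

Let $F_t$ have column $\tilde u_c$ for crowded $c\in\mathcal I_t$, and column $u_c$ for the other $c\in\mathcal I_t$. An index in $\mathcal I_t$ has no uncrowded neighbor in $\mathcal I_t$, and any other index has at most one. Lemma 4(c) therefore gives

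$$\|F_t\|=\tilde O(1),\qquad U_t^\top F_t=I+\tilde O(\tau).\tag{9}$$

It also gives, for each $j\notin\mathcal I_t$,

$$F_t^\top u_j=\alpha e_c+\tilde O(\tau)\quad\text{for some }c\in\mathcal I_t\text{ and }|\alpha|\le1-2\rho^2.\tag{10}$$

### A.3 An exact certificate for the true pair

**Lemma 5.** *There are matrices $L_t$, depending only on $|S|$, with $U_t^\top L_t=I$ and $L_t=F_t+\tilde O(\tau)$. With high probability there are vectors $g_t$ with $U_t^\top g_t=0$ and $\|g_t\|\le\tau$ such that $y_t^*=L_t\sigma_t+g_t$ satisfy*

$$\sum_ty_t^*z_t^\top=U\operatorname{diag}(N_c).\tag{11}$$

*With high probability we also have $\|Z\|^2=\tilde O(N)$ and, for every $c$ and $h\in\mathbb R^m$,*

$$\sum_{t\in\Omega_c}\langle h,y_t^*\rangle^2=\tilde O\big(N\langle h,u_c\rangle^2+\tau^2N\|h\|^2\big).\tag{12}$$

*Proof.* Put

$$L_t^0=F_t(U_t^\top F_t)^{-1},\qquad J_t=I-L_t^0U_t^\top,\qquad D_t=\operatorname{diag}|z_t|.$$

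Then $U_t^\top J_t=0$ and $J_tF_t=0$. For a unit vector $x$ and any $m\times k$ matrix $\Theta$, we have $\sum_t\|\Theta_t^\top x\|^2\le2N\|\Theta\|^2$. Apply this also to $U$ and $\widetilde U$, and use (9), to obtain

$$\sum_t\|(L_t^0)^\top x\|^2=O^*(N),\qquad\sum_t\|\Theta_t^\top J_t^\top x\|^2=O^*(N)\|\Theta\|^2.\tag{13}$$

Let $W$ have zero diagonal and let $v$ be a unit vector. Apply Lemma 4(b) to $(W_{cj}w_jv_j)_j$ and sum over $c$. This gives $\sum_t\|W[t]D_tv\|^2=\tilde O(\vartheta N)\|W\|^2$. By (13) and Cauchy–Schwarz, for every set $\mathcal T$ of samples,

$$\Big\|\sum_{t\in\mathcal T}L_t^0W[t]D_t\Big\|=O^*(\sqrt\vartheta N)\|W\|.\tag{14}$$

Let $\mathcal Z=\{R\in\mathbb R^{m\times k}:U^\top R\text{ has zero diagonal}\}$. For $\mathcal T$ a batch or the whole sample, put $R^{\mathcal T}=R(\sum_{t\in\mathcal T}D_t)^{-1}$. Its norm is $\tilde O(\|R\|/N)$. For $R\in\mathcal Z$, (14) gives

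$$\Big\|\sum_{t\in\mathcal T}J_tR^{\mathcal T}D_t-R\Big\|\le\|R\|/4.\tag{15}$$

The sum lies in $\mathcal Z$, because $U_t^\top J_t=0$.

*Correcting the mean.* The matrix $R_0=\sum_t(U_t-L_t^0)D_t$ belongs to $\mathcal Z$, and

$$U_t-L_t^0=J_t(U_t-F_t)+L_t^0(U^\top U-I)[t].$$

The second term contributes $O^*(\sqrt\vartheta N)$ to $R_0$, by (14). The first involves only the crowded columns of $J_t(U-\widetilde U)_t$. For unit $v$, the crowded coordinates of the vectors $D_tv$ have total squared norm $O^*(\vartheta N)$. So (13) gives the same bound for the first term.

By (15) and a Neumann series, there is $\Theta$ with $\sum_tJ_t\Theta D_t=R_0$ and $\|\Theta\|=O^*(\sqrt\vartheta)$. Set $L_t=L_t^0+J_t\Theta_t$. These matrices have the stated properties, and $\sum_tL_tD_t=U\operatorname{diag}(N_c)$.

*Correcting the fluctuation.* We use the golfing scheme of Gross (2011). Geng et al. (2011) also build a certificate iteratively for (1).

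Note that $\mathbb E\sigma_tz_t^\top=D_t$. For a fixed matrix $E$ and $Y=E\sigma_tz_t^\top$,

$$\mathbb EYY^\top=\|z_t\|^2EE^\top,\qquad\mathbb EY^\top Y\preceq s\|E\|^2D_t^2.$$

Thus (5) and (13) give, for each fixed $\mathcal T$ and $\Theta$,

$$\sum_{t\in\mathcal T}L_t(\sigma_tz_t^\top-D_t)=O^*(\sqrt{sN}),\qquad\sum_{t\in\mathcal T}J_t\Theta(\sigma_tz_t^\top-D_t)=O^*(\sqrt{sN}\|\Theta\|).\tag{16}$$

Fix $R\in\mathcal Z$ and set $g_t=J_tR^{\mathcal T}\sigma_t$ on a batch $\mathcal T$. Then $\|g_t\|=\tilde O(\sqrt s\|R\|/N)$. By (15) and (16), the residual $R-\sum_{t\in\mathcal T}g_tz_t^\top\in\mathcal Z$ has norm at most $\|R\|/2$.

Repeat this on the residual with $\lceil20\log n\rceil$ successive batches, each of which has fresh signs. This defines linear maps $R\mapsto(g_t)$ and $R\mapsto\mathcal R(R)$, the final residual. For each fixed input, $\|\mathcal R(R)\|\le n^{-13}\|R\|$ except with probability $n^{-19}$.

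Apply these bounds both to $R$ and to a Frobenius-orthonormal basis of $\mathcal Z$. By linearity, they then hold for all inputs at the cost of a factor $n^2$. In particular, $\|\mathcal R\|\le n^{-11}$. The input $(\mathrm{Id}-\mathcal R)^{-1}R$ differs from $R$ by at most $2n^{-11}\|R\|$. It yields $\sum_tg_tz_t^\top=R$ exactly, still with $\|g_t\|=\tilde O(\sqrt s\|R\|/N)$.

Split the batches into two halves. The first sum in (16), taken over one half, lies in $\mathcal Z$ and is independent of the signs in the other half. Cancel it using that other half, and then exchange the roles. This proves (11), with $\|g_t\|=O^*(s/\sqrt N)\le\tau$.

*The remaining bounds.* The bound on $\|Z\|$ follows from (6). By Lemma 4(a) and the count of crowded samples, for unit $h$,

$$\sum_{t\in\Omega_c}\|(L_t-u_ce_c^\top)^\top h\|^2=\tilde O(\tau^2N)+O^*(\vartheta N)=\tilde O(\tau^2N).$$

Apply (6) to the outer products of the vectors $(L_t-u_ce_c^\top)\sigma_t$, whose squared norms are $\tilde O(s)\le\tau^2N$. Together with $\|g_t\|\le\tau$, this proves (12). ∎

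### A.4 A uniform bound over the signs

A *pattern of size $q$* consists of:

- sets $\mathcal M\subseteq\mathcal E\subseteq[k]$ with $|\mathcal M|=q$ and $|\mathcal E|\le2q$;
- sets $\mathcal N_j\subseteq[k]$ of size at most $\Lambda^2/\tau^3$, for $j\in\mathcal E$.

There are $\exp(O^*(q))$ such patterns.

Call $c\in\mathcal I_t$ *dropped* if, for some $j\in\mathcal E$, we have $c\in\mathcal N_j$ and either $c$ is crowded or $|\mathcal N_j\cap\mathcal I_t|\ge2$. By Lemma 4(a),

$$\#\{(c,t):c\text{ is dropped in sample }t\}=O^*(\vartheta Nq).\tag{17}$$

Let $\Xi_t$ be the diagonal matrix on $\mathcal I_t$ whose entry is zero at dropped indices, and otherwise is

$$1+\eta^3\text{ on }\mathcal M,\qquad1-\eta^4\text{ on }\mathcal E\setminus\mathcal M,\qquad1\text{ outside }\mathcal E.$$

Let $\Pi_t$ project onto the undropped indices of $\mathcal I_t\setminus\mathcal E$. For $H,B\in\mathbb R^{m\times k}$, define

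$$a_{jt}=\Xi_t(I+L_t^\top H_t\Pi_t)^{-1}L_t^\top b_j,$$

with $a_{jt}=0$ if the inverse does not exist. Finally, define the norm

$$\|x\|_\diamond=\min_{x=x'+x''}\big(\|x'\|_1+5\sqrt{\log n}\,\|x''\|\big).$$

**Lemma 6.** *With high probability, the following holds for every pattern, every $H$, and every $B$ with columns of norm at most one. The number of $t$ satisfying*

$$\|H_t\|\le\sqrt\eta\quad\text{and}\quad|\langle a_{jt},\sigma_t\rangle|>\|a_{jt}\|_\diamond+\tau\text{ for some }j\tag{18}$$

*is $O^*\big(s(q+\|H\|_F^2+\|B-U\|_F^2)\big)$.*

*Proof.* Fix the pattern and put $\theta=(H,B-U)$. Let $\varphi_t(\theta)$ indicate that $|\langle a_{jt},\sigma_t\rangle|>\|a_{jt}\|_\diamond$ for some $j$. Hoeffding's inequality gives $\mathbb E\varphi_t(\theta)\le n^{-10}$ for every $\theta$.

Suppose (18) holds for $(j,t)$, and omit the index $t$ from $L,\Pi,\Xi,\sigma$. Perturb $H_t$ by $\beta\Psi$ and $b_j$ by $\beta\psi$, where $\Psi$ and $\psi$ are independent standard Gaussians. The estimates that follow hold together with probability at least $1/2$ over this noise.

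Since $L$ has $s$ columns and norm $\tilde O(1)$, both $\beta\Psi^\top L$ and $\beta L^\top\psi$ are $\tilde O(\tau^2)$. Hence $\|a_{jt}\|_\diamond$ changes by $\tilde O(\tau^2)$.

Next, $\langle a_{jt},\sigma\rangle=b_j^\top y$, where $y=L(I+\Pi H_t^\top L)^{-1}\Xi\sigma$. This vector is nonzero by (18). Its perturbed version is

$$y'=y-\beta L\big(I+\Pi(H_t+\beta\Psi)^\top L\big)^{-1}\Pi\Psi^\top y.$$

Both vectors have norm $\tilde O(\sqrt s)$. As $\psi$ is independent of $y'$, we have $\beta\psi^\top y'=\tilde O(\tau^2)$.

Put $\hat y=y/\|y\|$ and $\chi=\Psi^\top\hat y$. The standard Gaussian vector $\chi$ is independent of

$$R=\big(I+\Pi H_t^\top L+\beta\Pi\Psi^\top(I-\hat y\hat y^\top)L\big)^{-1},$$

and $\|R\|\le2$. The Sherman–Morrison formula gives

$$b_j^\top(y-y')=\frac{\beta\|y\|\,b_j^\top LR\Pi\chi}{1+\beta\hat y^\top LR\Pi\chi}=\tilde O(\tau^2).$$

So $\langle a_{jt},\sigma\rangle$ also changes by $\tilde O(\tau^2)$, and $\varphi_t=1$ at the perturbed parameter.

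Apply Lemma 3 with $\delta$ equal to $n^{-10}$ divided by the number of patterns of size $q$. A union bound shows that the count is at most $s\|\theta\|^2/\tau^4+O^*(q)+O(\log n)$.

The logarithm is absorbed unless $q=0$ and $\|\theta\|\le\beta$. In that case $a_{jt}$ is within $\tilde O(\beta)$ of its value at $\theta=0$, so both sides of the last inequality in (18) move by $\tilde O(\tau^2)$. With high probability, $\varphi_t(0)=0$ for all $t$ for the empty pattern. The count is then zero. ∎

### A.5 Comparison with an arbitrary factorization

The rest of the proof is deterministic on the events above. By (7) and (11),

$$\sum_tUz_ty_t^{*\top}=NI,\tag{19}$$

so $UZ$ has rank $m$. By Lemma 1, it suffices to show that every factorization of $UZ$ with $\Phi\le Nm$ is a permuted and rescaled copy of $(U,Z)$.

**Step 1: normalize the competitor.** Let $P_0\succ0$ attain its value of $\Phi$. Apply $P_0$ to its atoms and move their lengths into the coefficients. This gives $P_0UZ=B_0T$, where $B_0$ has unit or zero columns and $\|T\|_1\le Nm$. By (19), $\|P_0\|\le m\max_t\|y_t^*\|\le n^3$.

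Let $P$ be $P_0$ with its eigenvalues capped at $8\log n$, and put $B=PP_0^{-1}B_0$. The matrix $PP_0^{-1}$ is a contraction. With $r_j=\|T_{j,:}\|_1$, equation (3) gives

$$PUZ=BT,\qquad\|b_j\|\le1,\qquad\sum_jr_jb_jb_j^\top\preceq NI.\tag{20}$$

The eigenvalues $\lambda_i$ of $P_0$ have product one, so

$$\operatorname{tr}P-m=\sum_i\big(\min(\lambda_i,8\log n)-1-\log\lambda_i\big)\ge\frac{\|P-I\|_F^2}{16\log n}.\tag{21}$$

For uncapped eigenvalues we used $\lambda-1-\log\lambda\ge(\lambda-1)^2/(2\max(1,\lambda))$. For capped ones we used $\log\lambda_i\le3\log n$.

**Step 2: match the atoms.** Call $b_j$ *heavy* if $r_j\ge\rho N$, and *light* otherwise. Call it *near* $c$ if $|\langle b_j,u_c\rangle|>1-\rho^2/2$. By (8), each $b_j$ is near at most one index.

Let $\mathcal M$ be the set of $c$ for which no heavy atom satisfies $|\langle b_j,u_c\rangle|\ge1-\eta^2$, and put $q=|\mathcal M|$. For every other $c$, select such an atom. The selected atoms are distinct. After permuting atoms and changing signs, we may assume that $b_c$ is heavy and $\langle b_c,u_c\rangle\ge1-\eta^2$ for all $c\notin\mathcal M$. At most $q$ atoms are light.

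Let $\mathcal E$ consist of $\mathcal M$ and every index to which some $b_j$ with $j\in\mathcal M$ is near. Then $|\mathcal E|\le2q$, and no $b_j$ with $j\in\mathcal E$ is near an index outside $\mathcal E$. For $j\in\mathcal E$, set

$$\mathcal N_j=\{c:\max(|\langle b_j,u_c\rangle|,|\langle b_j,\tilde u_c\rangle|)>\tau\}.$$

These sets have size $\tilde O(\Lambda^2/\tau^2)$, so we have defined a pattern.

Put $h_c=b_c-u_c$ outside $\mathcal E$, and $h_c=0$ on $\mathcal E$. Outside $\mathcal E$, we have $\|h_c\|^2\le2(1-\langle b_c,u_c\rangle)\le2\eta^2$. Heaviness and (20) give $\|H\|=\tilde O(1)$. Define

$$d=\operatorname{tr}P-m+\sum_{c\notin\mathcal E}\frac{N_c}{N}(1-\langle b_c,u_c\rangle),\qquad\Delta=PU-U-H.$$

By (7) and (21), $d\ge0$ and

$$\|H\|_F^2+\|\Delta\|_F^2=\tilde O(d),\qquad\|B-U\|_F^2=\tilde O(d+q).\tag{22}$$

Call sample $t$ *good* if all of the following hold, and *bad* otherwise:

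- $\|H_t\|\le\sqrt\eta$;
- for each $j\in\mathcal E$, the parts of $U_t^\top b_j$ and $\widetilde U_t^\top b_j$ outside $\mathcal N_j$ have norm at most $\eta^5$;
- (18) fails.

Apply Lemma 4(d) with $\nu=\eta$ to $H^\top H$. Apply it with $\nu=\tau$ to $xx^\top$, where $x$ is $U^\top b_j$ or $\widetilde U^\top b_j$ with the entries in $\mathcal N_j$ set to zero. Together with Lemma 6, this gives

$$\#\{\text{bad samples}\}=O^*(s(d+q)).\tag{23}$$

**Step 3: adjust the certificate.** Put $y_t=0$ for bad samples. For good samples, put

$$y_t=L_t(I+\Pi_tH_t^\top L_t)^{-1}(\Xi_t\sigma_t-\Pi_tH_t^\top g_t)+g_t.$$

Direct substitution gives

$$U_t^\top y_t+\Pi_tH_t^\top y_t=\Xi_t\sigma_t,\tag{24}$$

$$y_t-y_t^*=L_t(I+\Pi_tH_t^\top L_t)^{-1}\big((\Xi_t-I)\sigma_t-\Pi_tH_t^\top y_t^*\big).\tag{25}$$

We claim that

$$|\langle b_j,y_t\rangle|\le1\text{ for heavy }b_j,\qquad|\langle b_j,y_t\rangle|\le1+2\eta^3\text{ for light }b_j.\tag{26}$$

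Only good samples need checking. Put $x=F_t^\top b_j$. Then $\langle b_j,y_t\rangle=\langle a_{jt},\sigma_t\rangle+\tilde O(\tau)$ and $a_{jt}=\Xi_tx+\tilde O(\sqrt\eta\|\Pi_tx\|+\tau)$. Since (18) fails,

$$|\langle b_j,y_t\rangle|\le\|\Xi_tx\|_\diamond+\tilde O(\sqrt\eta\|\Pi_tx\|+\tau).\tag{27}$$

First let $j\notin\mathcal E$, so that $x=F_t^\top u_j+\tilde O(\eta)$.

- If $j\in\mathcal I_t$ is undropped, (24) gives $\langle b_j,y_t\rangle=\sigma_{jt}$.
- If $j$ is dropped, (9) bounds (27) by $\tilde O(\sqrt\eta)$.
- If $j\notin\mathcal I_t$, (10) bounds (27) by $(1+\eta^3)(1-2\rho^2)+\tilde O(\sqrt\eta)<1$.

Now let $j\in\mathcal E$. The part of $x$ outside $\mathcal N_j$ has norm at most $2\eta^5$. If every index of $\mathcal N_j\cap\mathcal I_t$ is dropped, (27) is $\tilde O(\eta^5)$. Otherwise this intersection is a single uncrowded index $c$, and $x_c=\langle b_j,u_c\rangle$. The bounds from (27) are then as follows.

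| Case | Bound on (27) |
|---|---|
| $c\notin\mathcal E$, so $b_j$ is not near $c$ | $1-\rho^2/2+\tilde O(\sqrt\eta)$ |
| $c\in\mathcal E\setminus\mathcal M$ | $1-\eta^4+\tilde O(\eta^5)$ |
| $c\in\mathcal M$, $b_j$ heavy | $(1+\eta^3)(1-\eta^2)+\tilde O(\eta^5)$ |
| $c\in\mathcal M$, $b_j$ light | $1+\eta^3+\tilde O(\eta^5)$ |

The last three rows use $\Pi_te_c=0$. This proves (26). Consequently,

$$\sum_t\langle y_t,PUz_t\rangle=\sum_{j,t}T_{jt}\langle b_j,y_t\rangle\le Nm+2\rho\eta^3Nq.\tag{28}$$

**Step 4: bound the same sum from below.** Split it as

$$\sum_t\langle y_t,(U+H)z_t\rangle+\sum_t\langle y_t^*,\Delta z_t\rangle+\sum_t\langle y_t-y_t^*,\Delta z_t\rangle.$$

In the first sum, (24) shows that an undropped index of a good sample contributes $(\Xi_t)_{cc}|Z_{ct}|$. A dropped index contributes zero if it lies in $\mathcal E$, and at least $-|Z_{ct}|$ otherwise, by (26). Each bad sample loses $\tilde O(s)$. By (7), (17), (23) and $s^2\le\vartheta N$, the first sum is at least

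$$Nm+(4\rho\eta^3-\eta^4)Nq-O^*(\vartheta)N(d+q).$$

By (7) and (11), the second sum is exactly $Nd$.

For the third sum, (12) and $|\langle h_c,u_c\rangle|\le\eta^2$ give $\sum_t\|H_t^\top y_t^*\|^2=\tilde O(\eta^2Nd)$. By (17), $\sum_t\|(\Xi_t-I)\sigma_t\|^2=\tilde O(\eta^6Nq)$. Use (25) on good samples, and use (23) with $\|y_t^*\|^2=\tilde O(s)$ on bad ones. This gives

$$\sum_t\|y_t-y_t^*\|^2=\tilde O\big(N(\eta^6q+\eta^2d)\big).$$

Also $\|\Delta Z\|_F^2=\tilde O(Nd)$, by (22) and Lemma 5. By Cauchy–Schwarz, the third sum has modulus

$$\tilde O\big(N(\eta^3\sqrt{qd}+\eta d)\big)=\tilde O\big(N(\eta^5q+\eta d)\big).$$

Comparing the three estimates with (28), we obtain

$$\big(1-\tilde O(\eta)\big)d+\big(2\rho\eta^3-\tilde O(\eta^4)\big)q\le0.$$

Both coefficients are positive, so $d=q=0$. Therefore $P=P_0=I$ and $B=U$.

**Step 5: recover the coefficients.** There are now no bad samples, and $y_t=y_t^*$. Step 3 shows that $|\langle u_j,y_t^*\rangle|<1$ for $j\notin\mathcal I_t$. The relation

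$$Nm=\sum_{j,t}T_{jt}\langle u_j,y_t^*\rangle\le\|T\|_1\le Nm$$

forces column $t$ of $T$ to be supported on $\mathcal I_t$. Since $U_t$ is injective by (9), and $UT=UZ$, we conclude that $T=Z$. The total failure probability is $O(n^{-2})\le1/n$. ∎

## B Proof of Theorem 2

We perturb one short linear dependency in each block so that it represents one sample cheaply.

Put $N=ns/k$. The hypotheses give $N\ge C_2s\log k$ and $s\ge(C_2/c_2)M\sqrt k\log k$. By scalar concentration and the matrix Chernoff inequality, with probability $1-O(1/k)$, for all $c$ and $t$,

$$N/2\le\|S_{c,:}\|_1\le N,\qquad\|S_{:,t}\|_1\ge s/2,\qquad\|S_{:,t}\|\le2\sqrt s,\qquad\|S\|^2=O(N).$$

In particular, $\|x_t\|\le3\sqrt s$.

By Lemma 2 with $\kappa=\sqrt2$, the matrix attaining $\Phi(A,S)$ has a multiple $G$ with $I\preceq G\preceq3I$. Define the cost of a factorization to be $\sum_j\|Gb_j\|\|T_{j,:}\|_1$. By Lemma 1, it suffices to find a factorization of $X$ that costs less than $(A,S)$.

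For each block $i\le m/M$, choose an identity atom $c_i$ in that block. Expanding it in the Hadamard basis gives $v_i\in\ker A$ with $(v_i)_{c_i}=1$ and $\|v_i\|_1\le2\sqrt M$. All other nonzero entries of $v_i$ belong to Hadamard atoms.

Put $\alpha=48\sqrt M/s$ and $b_{c_i}=a_{c_i}+\alpha x_i$, and leave the other atoms unchanged. For $C_2/c_2$ large, all atoms have norm at most two.

Since $Bv_i=\alpha x_i$, we may take $T_{:,i}=v_i/\alpha$ for $i\le m/M$. This column costs at most $12\sqrt M/\alpha=s/4$, whereas the original cost at least $s/2$. The total saving is at least $ks/(8M)$.

For the remaining samples, put

$$\xi_t=\alpha\sum_{i\le m/M}S_{c_it}x_i,\qquad T_{:,t}=S_{:,t}-\begin{pmatrix}0\\O^\top\xi_t\end{pmatrix}.$$

Then $BT=X$. The change in atom lengths adds at most

$$3\alpha N\sum_{i\le m/M}\|x_i\|=O(n\sqrt{s/M})=O(n\sqrt k)$$

to the cost. The corrections $O^\top\xi_t$ add at most

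$$3\sqrt m\sum_t\|\xi_t\|\le3\alpha\sqrt{mn}\,\Big(\sum_{i\le m/M}\|x_i\|^2\Big)^{1/2}\|S\|=O(n\sqrt k).$$

Since $n\sqrt k\le c_2ks/M$, the added cost is smaller than the saving when $c_2$ is small enough. ∎
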